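# Undecidability of the existence of multivariate gamma distributions and negative multinomial distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multivariate gamma distribution is defined by a Laplace transform $P^{-\lambda}$, where $P$ has degree at most one in each variable. We prove that no algorithm recognizes the pairs $(P,\lambda)$ for which this distribution exists. This holds in a fixed dimension for each $\lambda\in\{\frac12,1,\frac32,\dots\}$. For $\lambda=\frac12$ it holds even when all the coefficients of $P$ are positive. In particular, existence cannot be characterized by finitely many polynomial inequalities, unlike infinite divisibility. We also prove undecidability for negative multinomial distributions, for every rational $\lambda>0$.

**Key words:** Bessel function, Hilbert's tenth problem, Laplace transform, Riesz measure.

**MSC:** 60E10, 03D35.

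## 1 Introduction

This paper studies a question that comes before any simulation of a multivariate gamma distribution: whether the distribution exists. We follow the definitions of Bernardoff and Puig [5].

Let $[n]=\{1,\dots,n\}$ and $\mathbb N=\{0,1,\dots\}$. For $T\subset[n]$ put $\theta^T=\prod_{i\in T}\theta_i$ and $\overline T=[n]\smallsetminus T$. We write $\mathbf 1=(1,\dots,1)$ and $(\lambda)_k=\Gamma(\lambda+k)/\Gamma(\lambda)$. A polynomial $P=\sum_Tp_T\theta^T$ is called *affine*. Let $P(0)=1$ and $\lambda>0$. The *multivariate gamma distribution* (mgd) $\gamma_{(P,\lambda)}$ is said to exist if some random vector $X$ has the Laplace transform (Lt)
$$\mathbb E\,e^{-\langle\theta,X\rangle}=P(\theta)^{-\lambda}$$
on a set with non-empty interior. These laws arise in the classification of natural exponential families [1].

Bernardoff [3] determined when they exist for all $\lambda$ at once.

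**Theorem 1.** *Assume $p_{\{i\}}>0$ for all $i$, and $p_{[n]}>0$. Put $\widetilde p_T=-p_{\overline T}/p_{[n]}$ and $\widetilde b_S=\sum_{\mathcal T}(|\mathcal T|-1)!\prod_{T\in\mathcal T}\widetilde p_T$, where $\mathcal T$ runs over the partitions of $S$. Then $\gamma_{(P,\lambda)}$ exists for all $\lambda>0$ if and only if $\widetilde b_S<0$ for $|S|=1$ and $\widetilde b_S\geqslant0$ for $|S|\geqslant2$.*

The algorithms of [5] work under these conditions. For a single value of $\lambda$, only special classes are understood. Letac and Wesołowski [9] treat quadratic polynomials. Royen [12] and Scott and Sokal [13] treat determinantal ones. Wei [15] proves that $P^{-\lambda}$ is the Lt of a positive measure when $P$ is homogeneous and hyperbolic and $\lambda\geqslant4096n^2$. The situation is similar for negative multinomial distributions, whose generating function is a negative power of an affine polynomial. Infinite divisibility is characterized in [2], and the description of all possible pairs is stated as unsolved in [4].

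We show that neither existence problem has an algorithmic solution. More precisely, let $2\lambda$ be a positive integer and let $E\subset\mathbb N$ be recursively enumerable. We construct affine polynomials $P_a$, depending rationally on $a$, such that $\gamma_{(P_a,\lambda)}$ exists exactly when $a\notin E$.

Let $O_c=(c,\infty)^n$. In what follows, "the Lt on $O_c$ of a signed measure" refers to a measure on $[0,\infty)^n$ whose Laplace integral converges absolutely on $O_c$. Such a measure is determined by its Lt on any open set. We write $R\in\mathcal L$ if $R$ is the Lt of a positive measure on some $O_c$.

For $d\geqslant2$ put
$$q_d(\theta)=\sum_{1\leqslant i<j\leqslant d}\theta_i\theta_j,\qquad q_d^*(x)=\frac12\Big[\frac{(\sum_ix_i)^2}{d-1}-\sum_ix_i^2\Big].$$
The set $\mathcal C_d=\{q_d^*>0,\ \sum_ix_i>0\}$ is a convex cone contained in $(0,\infty)^d$. We use two classical theorems. The first is due to M. Riesz; see [7, Chapter VII] and [13, Section 5].

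**Theorem 2.** *For $b>(d-2)/2$, the function $q_d^{-b}$ is the Lt on $O_0$ of*
$$H_d\,\frac{q_d^*(x)^{b-d/2}}{\Gamma(b)\,\Gamma(b+1-d/2)}\,\mathbf 1_{\mathcal C_d}(x)\,dx,\tag{1}$$
*where $H_d>0$ depends only on $d$. For $d\geqslant3$ and $b=(d-2)/2$, it is the Lt on $O_0$ of a positive measure carried by $\partial\mathcal C_d$.*

The second is due to Davis, Putnam, Robinson and Matiyasevich [10].

**Theorem 3.** *For every recursively enumerable $E\subset\mathbb N$ there is a polynomial $D$ with integer coefficients such that $a\in E$ if and only if $D(a,k)=0$ for some $k\in\mathbb N^m$.*

Two ideas are borrowed from earlier undecidability proofs. Richardson [11] encodes integers by the zeros of an oscillating function. Hatami and Norine [8] use a large penalty term to confine the variables. For general rational series in several variables, coefficientwise positivity is known to be undecidable; see for instance [6]. The difficulties here are that $P^{-\lambda}$ has no numerator, that $P$ is affine, and that a gamma distribution has no integer variable.

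This paper is organised as follows. Section 2 constructs a power series in which only one coefficient has an unknown sign. Section 3 makes this coefficient decide the existence of an mgd. Section 4 produces a Bessel function from an affine polynomial and uses it to encode Diophantine equations. Section 5 gives the main theorems, and Section 6 gives applications. The proofs are in Appendix A.

## 2 Power series with one coefficient of unknown sign

In this section $\lambda>0$ is rational. We consider power series in $t=(t_1,\dots,t_r)$ whose coefficients are polynomials in $z=(z_1,\dots,z_m)$. We write $f\preceq g$ if all the numerical coefficients of $g-f$ are non-negative. The series $|f|$ is obtained by replacing each numerical coefficient of $f$ by its absolute value. Put
$$\lambda_-=\min(1,\lambda),\qquad\lambda_+=\max(1,\lambda),\qquad\varepsilon_\lambda=\lambda_-^3/(36\lambda_+^2).$$

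**Lemma 4.** *Let $Y\succeq0$ and $\tau$ vanish at $t=0$. If*
$$|\tau|\,Y+|\tau|^2\preceq\varepsilon_\lambda\,(Y^2+Y^3),\tag{2}$$
*then $(1-Y-\tau)^{-\lambda}-\lambda\tau\succeq0$.*

**Definition 5.** A polynomial with rational coefficients is *admissible* if it has the form $G(z)=\ell(z)+\sum_{i\leqslant j}g_{ij}z_iz_j$, with $\deg\ell\leqslant1$ and all $g_{ij}\geqslant0$. The coefficients of $\ell$ may have any signs.

Let $G$ be admissible, and let $M\geqslant1$ be a rational bound for the absolute values of its coefficients. Fix an even $r\geqslant8$ with $\binom r{r/2}\geqslant m(m+1)$. For $1\leqslant i\leqslant j\leqslant m$, choose distinct sets $T_{ij}\subset[r]$ of size $r/2$ containing $1$. With $\varrho=1+z_1+\dots+z_m$, define
$$B(z;t)=\ell(z)\,t^{[r]}+\sum_{i\leqslant j}\Big(\frac{g_{ij}}{\lambda+1}\,z_i\,t^{T_{ij}}+z_j\,t^{[r]\smallsetminus T_{ij}}\Big)+\frac{M\varrho}{\varepsilon_\lambda}\sum_{r/2<|U|<r}t^U.\tag{3}$$
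This polynomial is affine in $t$ and has total degree one in $z$.

**Proposition 6.** *Write $(1-B)^{-\lambda}=\sum_{\beta\in\mathbb N^r}c_\beta(z)\,t^\beta$. Then $c_{\mathbf 1}=\lambda G$, and $c_\beta\succeq0$ for every $\beta\neq\mathbf 1$.*

## 3 From Laplace transforms to multivariate gamma distributions

In Sections 3 to 5, $2\lambda$ is a fixed positive integer.

**Definition 7.** A *block* $(S;\sigma_1,\dots,\sigma_m)$ with integer constant $c\geqslant1$ consists of a polynomial $S$ and rational functions $\sigma_i$ such that:

1. $S$ and all the $S\sigma_i$ are affine polynomials with rational coefficients;
2. $S>0$ on $O_c$;
3. for every $\alpha\in\mathbb N^m$, $\sigma^\alpha S^{-\lambda}$ is the Lt on $O_c$ of a positive measure.

Given blocks in disjoint variables, their *product* is again a block. Its polynomial is the product of their polynomials. Its functions $\sigma$ are the non-empty products containing at most one $\sigma_i$ from each factor.

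Given a block and $G,M,B$ as above, introduce new variables $u_l\in\mathbb R$ and $\eta_l\in\mathbb R^{2\lambda+2}$ for $l\in[r]$. Put
$$g_l=K\,u_l\,q_{2\lambda+2}(\eta_l),\qquad Q=S\,g_1\cdots g_r\,\big[1-B(\sigma;1/g_1,\dots,1/g_r)\big].\tag{4}$$
Then $Q$ is an affine polynomial. The next theorem shows that $Q$ simulates the numerator $G(\sigma)$.

**Theorem 8.** *There is an integer $K_0$, independent of $G$ and $M$, with the following property. For $K=K_0M$, the polynomial $Q$ is positive on $O_{c+1}$, and $Q^{-\lambda}$ is the Lt on $O_{c+1}$ of a signed measure. Moreover,*
$$Q^{-\lambda}\in\mathcal L\iff G(\sigma)\,S^{-\lambda}\in\mathcal L.$$

We normalize with the following lemma.

**Lemma 9.** *Let $Q$ be affine and positive on $O_c$, and let $Q^{-\lambda}$ be the Lt on $O_c$ of a signed measure. Put*
$$P(\theta)=Q(\theta+(c+1)\mathbf 1)/Q((c+1)\mathbf 1).$$
*Then $\gamma_{(P,\lambda)}$ exists if and only if $Q^{-\lambda}\in\mathcal L$. If the coefficient of $\theta^{[n]}$ in $Q$ is not zero, then $p_T>0$ for all $T$.*

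## 4 A block governed by Bessel functions

### 4.1 The Bessel block

Let $q=q_{2\lambda+1}(\theta)$ and $q'=q_3(\theta')$. We consider $S=qq'-1$ with the functions
$$\frac\lambda S\frac{\partial S}{\partial\theta_i},\qquad\frac\lambda S\frac{\partial S}{\partial\theta'_i},\qquad\frac{2\lambda}S,\qquad\frac{\lambda q'}{2S}.\tag{5}$$
Let $x,x'$ be the variables dual to $\theta,\theta'$. Put $y=q^*_{2\lambda+1}(x)$ and $y'=q_3^*(x')$. For a vector $\mathbf x$ with non-negative coordinates, $\langle\mathbf x\rangle$ denotes $1$ plus the sum of its coordinates.

With $\nu=2\lambda-3$ and the usual Bessel functions $I_\nu,J_\nu$, define
$$\delta(s)=\frac{s^6}{16}\,\frac{I_\nu(s)\,J_\nu(s)}{(I_{\nu+1}(s)+J_{\nu+1}(s))^2},\qquad s>0.$$
Put $\varphi=\nu\pi/2+\pi/4$. The classical expansions [14]
$$I_\nu(s)=\frac{e^s}{\sqrt{2\pi s}}\big(1+O(1/s)\big),\qquad J_\nu(s)=\sqrt{\frac2{\pi s}}\,\big(\cos(s-\varphi)+O(1/s)\big)$$
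give
$$\delta(s)=\tfrac18\,s^6e^{-s}\big(\cos(s-\varphi)+O(1/s)\big),\qquad s\to\infty.\tag{6}$$

**Proposition 10.** *The polynomial $S$ and the functions (5) form a block with $c=1$. The measure $\mu$ with Lt $S^{-\lambda}$ is carried by $\mathcal C_{2\lambda+1}\times\overline{\mathcal C_3}$, and it has a positive density on $\mathcal C_{2\lambda+1}\times\mathcal C_3$.*

*For the functions $\sigma$ in (5), $\sigma S^{-\lambda}$ is the Lt of $\psi\mu$, where $\psi$ is respectively $x_i$, $x_i'$, and two functions $A_1,A_2$. For some constant $C$, all these functions of $\mathbf x=(x,x')$ satisfy $0\leqslant\psi\leqslant C\langle\mathbf x\rangle^2$. On $\mathcal C_{2\lambda+1}\times\mathcal C_3$ they are smooth, $\|\nabla\psi\|\leqslant C\langle\mathbf x\rangle^5$, and*
$$16yy'\,(A_1+2\lambda-2)^2-(16y'A_2)^2=\delta(s),\qquad\text{where }s^4=256\,yy'.\tag{7}$$
*The function $\delta$ is bounded on $(0,\infty)$.*

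We call this the *Bessel block*, and we call $x_i,x_i',A_1,A_2$ its *weights*. We also use the *elementary block* $(\zeta;\lambda/\zeta)$ in one variable $\zeta$. Its measure is $\omega^{\lambda-1}d\omega/\Gamma(\lambda)$ on $(0,\infty)$, and its only weight is the coordinate $\omega$.

### 4.2 Polynomials in the weights

**Definition 11.** Consider a product of Bessel blocks and elementary blocks. A *term* is a product in which each factor block contributes $1$, one of its weights, or the square of one of its coordinates. A function is *representable* if it is a rational linear combination of terms in which every term containing a square has a non-negative coefficient.

**Lemma 12.** *Let $(S;\sigma)$ be such a product, let $\mu$ have Lt $S^{-\lambda}$, and let $F$ be representable. Then $F\mu$ has Lt $G(\sigma)S^{-\lambda}$ for an admissible $G$ that depends linearly on the coefficients of $F$.*

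A general polynomial in the weights is not representable. We get around this by taking several copies of the variables.

Consider $k$ Bessel blocks, and write the points of $\mathcal X=(\mathcal C_{2\lambda+1}\times\overline{\mathcal C_3})^k$ as $\mathbf x=(x_{(j)},x'_{(j)})_j$. Let $\psi(\mathbf x)$ be the vector formed by the constant $1$ and the weights of the $k$ blocks. Let $N(\mathbf x)$ be the sum of its entries, and put
$$w(\mathbf x)=\sum_j\|x'_{(j)}-(1,1,1)\|^2.$$
Every polynomial in the weights can be written $f(\psi)$, with $f$ homogeneous of some degree $e\geqslant2$. Let $\widetilde f$ be the associated symmetric $e$-linear form, and let $\|f\|$ be the sum of the absolute values of the coefficients of $f$.

**Proposition 13.** *Let $f$ have rational coefficients, and put $h=2e+8$. There is an integer $K_1$, depending only on $\lambda,k,e$, with the following property. For every rational $K'\geqslant K_1\|f\|$, the function*
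$$F(\mathbf x^1,\dots,\mathbf x^h)=\widetilde f\big(\psi(\mathbf x^1),\dots,\psi(\mathbf x^e)\big)+K'\sum_{i\neq j}\big(\|\mathbf x^i-\mathbf x^j\|^2+w(\mathbf x^i)\big)\prod_{l\neq i,j}N(\mathbf x^l)\tag{8}$$
*is representable on the product of $kh$ Bessel blocks, and:*

*(i) if $f(\psi)\geqslant0$ on $(\mathcal C_{2\lambda+1}\times\mathcal C_3)^k$, then $F\geqslant0$ on $\mathcal X^h$;*

*(ii) if $w(\mathbf x)=0$, then $F(\mathbf x,\dots,\mathbf x)=f(\psi(\mathbf x))$.*

### 4.3 Diophantine equations

By (7), both $s^4$ and $\delta(s)$ are polynomials in the weights. These two functions are enough to detect integers.

**Proposition 14.** *Let $D\in\mathbb Z[a,k_1,\dots,k_m]$. There is a polynomial $\Pi$ with rational coefficients such that, for every $a\in\mathbb N$, the following are equivalent:*

*(i) $D(a,k)=0$ has no solution $k\in\mathbb N^m$;*

*(ii) $\Pi\big(a,(v_j,s_j^4,\delta(s_j))_{0\leqslant j\leqslant m+3}\big)\geqslant0$ for all $v_j>0$ and $s_j>0$.*

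## 5 Existence of multivariate gamma distributions

### 5.1 The case where $2\lambda$ is an integer

We can now state the main theorem.

**Theorem 15.** *Let $2\lambda$ be a positive integer and let $E\subset\mathbb N$ be recursively enumerable. There are an integer $n$ and affine polynomials $P_a$, $a\in\mathbb N$, in $n$ variables, with $P_a(0)=1$, such that*
$$\gamma_{(P_a,\lambda)}\text{ exists}\iff a\notin E.$$
*The coefficients of $P_a$ are given by fixed rational functions in $\mathbb Q(a)$.*

The polynomials are obtained as follows.

**Algorithm 16.** *Construction of $P_a$.*

1. Take $D$ from Theorem 3 and $\Pi$ from Proposition 14.
2. Take $m+4$ Bessel blocks. In $\Pi$, replace $v_j$ by the first coordinate of $x_{(j)}$, and replace $s_j^4$ and $\delta(s_j)$ by their expressions (7). This gives a form $f$ with coefficients in $\mathbb Q[a]$.
3. Form $F$ by (8) and $G$ by Lemma 12. Then form $B$ by (3) and $Q$ by (4). Choose the bounds $K'$ and $M$ to be polynomials in $a$ with rational coefficients.
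4. Normalize $Q$ by Lemma 9 to obtain $P_a$.

### 5.2 The particular case $\lambda=1/2$

Algorithm 16 gives $p_{[n]}=0$, whereas Theorem 1 assumes $p_{[n]}>0$. For $\lambda=\frac12$ we remove this degeneracy by using the Poisson mixture of gamma distributions on which the simulations of [5] rest.

Let $I$ be a set of indices and let $\epsilon>0$. Let $\theta^{(\epsilon)}$ be obtained from $\theta$ by replacing $\theta_i$ by $\theta_i/(1+\epsilon\theta_i)$ for $i\in I$. Put
$$T_\epsilon R(\theta)=R(\theta^{(\epsilon)})\prod_{i\in I}(1+\epsilon\theta_i)^{-\lambda}.$$
We call $R$ *$I$-homogeneous* if there are real numbers $n_0$ and $n_i$, with $n_i=-1$ for $i\in I$, such that for every $g>0$ and all large $\theta$,
$$R\big((g^{n_i}\theta_i)_i\big)=g^{n_0}R(\theta).$$

**Lemma 17.** *Let $R$ be the Lt on $O_c$ of a signed measure, and let $0<\epsilon\leqslant1/(2c)$. Then $T_\epsilon R$ is the Lt on $O_{2c}$ of a signed measure. If $R\in\mathcal L$, then $T_\epsilon R\in\mathcal L$. The converse holds if $R$ is $I$-homogeneous.*

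**Theorem 18.** *For $\lambda=\frac12$, the polynomials of Theorem 15 can be chosen with $p_T>0$ for all $T\subset[n]$.*

## 6 Applications of the main results

### 6.1 Absence of an existence criterion

**Corollary 19.** *Let $2\lambda$ be a positive integer. For all sufficiently large $n$:*

*(i) no algorithm decides whether $\gamma_{(P,\lambda)}$ exists, given an affine $P\in\mathbb Q[\theta_1,\dots,\theta_n]$ with $P(0)=1$;*

*(ii) the set of $P$ for which $\gamma_{(P,\lambda)}$ exists is not semialgebraic, nor definable in any o-minimal expansion of the real field.*

*For $\lambda=\frac12$, both statements hold within the class of polynomials with all $p_T>0$.*

So Theorem 1 has no analogue for the single shape $\lambda=\frac12$, even if exponentials and logarithms are allowed in the inequalities.

### 6.2 Negative multinomial distributions

Let $Q$ be affine with $Q(0)=1$. For small $\epsilon>0$, the function $[Q(\epsilon\zeta)/Q(\epsilon\mathbf 1)]^{-\lambda}$ is a probability generating function exactly when all the Taylor coefficients of $Q^{-\lambda}$ at $0$ are non-negative. For this problem Section 2 suffices, and $2\lambda$ need not be an integer.

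**Theorem 20.** *Let $\lambda>0$ be rational and let $E\subset\mathbb N$ be recursively enumerable. There are affine polynomials $Q_a$ in a fixed number of variables, with $Q_a(0)=1$ and coefficients in $\mathbb Q[a]$, with the following property. For $a\in\mathbb N$, all the Taylor coefficients of $Q_a^{-\lambda}$ are non-negative if and only if $a\notin E$.*

**Remark 21.** The dimensions obtained are very large, and we have not tried to reduce them. For mgds, our results do not cover the shapes with $2\lambda\notin\mathbb N$, nor the class $p_{[n]}>0$ when $\lambda\neq\frac12$.

## Appendix A Proofs

**Proof of Lemma 4.** A subscript $k$ denotes the part of total degree $k$ in $t$. Put $\Phi=(1-Y-\tau)^{-\lambda}$ and $\Psi=\Phi-\lambda\tau$. Applying $\sum_lt_l\,\partial/\partial t_l$ to $\Phi$ gives the classical recurrence for powers,
$$\Phi_k=\sum_{j=1}^kw_{jk}\,(Y_j+\tau_j)\,\Phi_{k-j},\qquad w_{jk}=1+(\lambda-1)\frac jk\in[\lambda_-,\lambda_+].$$
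Since $\Psi_0=1$ and $w_{kk}=\lambda$, for $k\geqslant1$ we get
$$\Psi_k=\sum_{j=1}^kw_{jk}Y_j\Psi_{k-j}+\Delta_k,\tag{9}$$
where
$$\Delta_k=\sum_{j=1}^{k-1}w_{jk}\tau_j\Psi_{k-j}+\lambda\sum_{j=1}^kw_{jk}(Y_j+\tau_j)\tau_{k-j}.$$

We prove by induction on $k\geqslant1$ that
$$0\preceq\tfrac12\lambda_-\,(Y\Psi)_k\preceq\Psi_k\preceq2\lambda_+\,(Y\Psi)_k.\tag{10}$$
Assume (10) in degrees below $k$. For $j\geqslant1$, $(Y^j\Psi)_k$ involves only the $\Psi_i$ with $i<k$, which are $\succeq0$. The upper bound in (10), together with (2), gives
$$|\Delta_k|\preceq2\lambda_+^2\,(|\tau|Y\Psi)_k+\lambda_+^2\,(|\tau|Y+|\tau|^2)_k\preceq3\lambda_+^2\varepsilon_\lambda\big((Y^2+Y^3)\Psi\big)_k.$$
The lower bound in (10) gives $(Y^{j+1}\Psi)_k\preceq(2/\lambda_-)(Y^j\Psi)_k$ for $j\geqslant1$. Hence
$$|\Delta_k|\preceq18\lambda_+^2\lambda_-^{-2}\varepsilon_\lambda\,(Y\Psi)_k=\tfrac12\lambda_-\,(Y\Psi)_k.$$
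With (9), this proves (10) in degree $k$. ∎

**Proof of Proposition 6.** Put $\tau=\ell\,t^{[r]}$ and $Y=B-\tau$. Then $Y\succeq0$, and (3) gives
$$|\tau|Y+|\tau|^2\preceq\frac{M^2\varrho^2}{\varepsilon_\lambda}\sum_{|T|\geqslant r/2}t^{[r]}t^T.$$
Call $U\subset[r]$ *large* if $r/2<|U|<r$. Each monomial $t^{[r]}t^T$ above is a product of two or three monomials $t^U$ with $U$ large:

- If $|T|\leqslant r-2$, split $[r]\smallsetminus T$ into non-empty sets $V_1,V_2$. Take $T\cup V_1$ and $T\cup V_2$.
- If $T=[r]$, split $[r]$ into sets $V_1,V_2,V_3$ of sizes $r/2-1$, $r/2-1$ and $2$. Take their complements.
- If $T=[r]\smallsetminus\{j\}$, do the same with $j\in V_1$, and remove $j$ from the third complement. Its size becomes $r-3>r/2$.

Since $M\varrho/\varepsilon_\lambda\succeq1$, it follows that
$$Y^2+Y^3\succeq\frac{M^2\varrho^2}{\varepsilon_\lambda^2}\sum_{|T|\geqslant r/2}t^{[r]}t^T.$$
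So (2) holds, and Lemma 4 gives $c_\beta\succeq0$ for $\beta\neq\mathbf 1$.

The only partitions of $[r]$ into sets occurring in (3) are $\{[r]\}$ and the pairs $\{T_{ij},[r]\smallsetminus T_{ij}\}$. Therefore
$$c_{\mathbf 1}=\lambda\ell+\lambda(\lambda+1)\sum_{i\leqslant j}\frac{g_{ij}}{\lambda+1}\,z_iz_j=\lambda G.\qquad∎$$

**Proof of Theorem 8.** For every $k$, the function $\sigma_i^kS^{-\lambda}$ is non-negative on $O_c$ and non-increasing in each variable. Taking $k$-th roots and letting $k\to\infty$, we see that the same holds for $\sigma_i$. So the $\sigma_i$ are bounded on $O_{c+1}$. There we also have $0<1/g_l\leqslant1/K$.

The coefficients of $B$ are at most $M/\varepsilon_\lambda$ in absolute value, and $B$ vanishes at $t=0$. Hence $|B|(\sigma;1/g)\leqslant\frac12$ on $O_{c+1}$ if $K_0$ is large. Then $Q>0$ and
$$Q^{-\lambda}=\sum_\beta c_\beta(\sigma)\,S^{-\lambda}\prod_lg_l^{-\lambda-\beta_l}.$$
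This series still converges when each $c_\beta$ is replaced by $|c_\beta|$.

Let $\mu_\beta$ be the signed measure with Lt $c_\beta(\sigma)S^{-\lambda}$. Let $\chi_k$ be the measure with Lt $g_l^{-\lambda-k}$, which is positive by Theorem 2. Then $Q^{-\lambda}$ is the Lt on $O_{c+1}$ of
$$\mu_Q=\sum_\beta\mu_\beta\otimes\chi_{\beta_1}\otimes\dots\otimes\chi_{\beta_r}.$$
By Proposition 6, $\mu_\beta\geqslant0$ for $\beta\neq\mathbf 1$, and $\mu_{\mathbf 1}$ has Lt $\lambda G(\sigma)S^{-\lambda}$. So $\mu_{\mathbf 1}\geqslant0$ implies $\mu_Q\geqslant0$.

Conversely, assume $\mu_Q\geqslant0$. Let $W=(0,\infty)\times\mathcal C_{2\lambda+2}$. By Theorem 2, $\chi_0(W)=0$, while $\chi_1$ has a positive density on $W$. For $(v,x)\in W$ put $\xi=v\,q^*_{2\lambda+2}(x)$. By (1), for $k\geqslant1$,
$$\chi_k=b_k\,\xi^{k-1}\chi_1,\qquad b_1=1,\quad0<b_k\leqslant1.$$

Fix a bounded Borel set $V$ in the variables of the block, and restrict $\mu_Q$ to $V\times W^r$. Only the terms with all $\beta_l\geqslant1$ remain, so
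$$\sum_{\beta\geqslant\mathbf 1}\mu_\beta(V)\prod_lb_{\beta_l}\,\xi_l^{\beta_l-1}\geqslant0\qquad\text{almost everywhere on }W^r.$$
The absolute convergence above gives $|\mu_\beta(V)|\leqslant C^{|\beta|+1}$ for some $C$. This power series in $(\xi_l)$ is therefore continuous near $0$. Letting all $\xi_l\to0$ gives $\mu_{\mathbf 1}(V)\geqslant0$. ∎

**Proof of Lemma 9.** Tilt the measure of $Q^{-\lambda}$ exponentially and normalize it. We obtain a signed measure $\mu$ of total mass $1$ whose Lt is $P^{-\lambda}$ near $0$. It is positive exactly when $Q^{-\lambda}\in\mathcal L$, and in that case it is $\gamma_{(P,\lambda)}$.

Conversely, suppose that $\gamma=\gamma_{(P,\lambda)}$ exists. Its Lt $L$ is finite on a convex set that contains $0$ and has non-empty interior. By analytic continuation, $L^{-1/\lambda}=P$ on this interior, which meets every neighbourhood of $0$. So $\gamma$ and $\mu$ have the same Lt on an open set, and $\mu=\gamma\geqslant0$.

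An affine function of one variable that is non-negative on $(c,\infty)$ has a non-negative slope. By induction, $(\partial/\partial\theta)^TQ\geqslant0$ on $O_c$. This polynomial is harmonic, so it is either positive on $O_c$ or identically zero. The second case is impossible if $\theta^{[n]}$ occurs in $Q$. ∎

**Proof of Proposition 10.** *First step: the block property.* For $b>0$ with $b\geqslant(d-2)/2$, and $\alpha\in\mathbb N^d$, put $R_{\alpha,b}=(\nabla q_d)^\alpha q_d^{-b-|\alpha|}$. With $\mathbf e_i$ the unit vectors, differentiation gives
$$(b+|\alpha|)\,R_{\alpha+\mathbf e_i,b}=-\partial_iR_{\alpha,b}+\sum_{j\neq i}\alpha_j\,R_{\alpha-\mathbf e_j,b+1}.$$
The operator $-\partial_i$ multiplies the underlying measure by $x_i\geqslant0$. By Theorem 2 and induction on $|\alpha|$, each $R_{\alpha,b}$ is the Lt on $O_0$ of a positive measure.

On $O_1$ we have $qq'>1$. Up to a positive constant, each function in (5) is $(1-1/(qq'))^{-1}$ times one of
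$$\partial_iq/q,\qquad\partial_iq'/q',\qquad1/(qq'),\qquad1/q'.$$
Thus $\sigma^\alpha S^{-\lambda}$ is a convergent series, with non-negative coefficients, of products $R_{\alpha',b}(\theta)R_{\alpha'',b'}(\theta')$ with $b,b'\geqslant\lambda$. This proves condition 3 of Definition 7. The other two conditions are clear.

*Second step: the weights.* We have $\mu=\sum_k\mu_k$, where $\mu_k$ has Lt $\frac{(\lambda)_k}{k!}(qq')^{-\lambda-k}$. Put $\rho=4\sqrt{yy'}=s^2/4$. By (1) and the duplication formula for $\Gamma$, the density of $\mu_k$ on $\mathcal C_{2\lambda+1}\times\mathcal C_3$ is
$$\text{const}\cdot y^{-1/2}\,y'^{\,\lambda-3/2}\,\pi_k,\qquad\pi_k=\frac{\rho^{2k}}{(2k)!\,\Gamma(2k+\nu+2)},$$
with a positive constant independent of $k$. Only for $\lambda=\frac12$ and $k=0$ is there mass elsewhere. In that case $\pi_0=0$, and $\mu_0$ is carried by $\mathcal C_2\times\partial\mathcal C_3$.

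Given $(x,x')$, regard $k$ as a random variable. Its law is proportional to $(\pi_k)$ if $x'\in\mathcal C_3$, and $k=0$ if $x'\in\partial\mathcal C_3$. Now
$$\lambda S^{-\lambda-1}=\sum_kk\,\frac{(\lambda)_k}{k!}\,(qq')^{-\lambda-k},\qquad\lambda q'S^{-\lambda-1}=\sum_k\frac{\lambda+k}q\,\frac{(\lambda)_k}{k!}\,(qq')^{-\lambda-k}.$$
By (1), multiplying $q^{-\lambda-k}$ by $(\lambda+k)/q$ multiplies its measure by $y/(k+\frac12)$. Therefore
$$A_1=\mathbb E[2k],\qquad A_2=y\,\mathbb E\Big[\frac1{2k+1}\Big].$$
The weights $x_i,x_i'$ come from $-\partial_iS^{-\lambda}=\lambda(\partial_iS/S)S^{-\lambda}$.

*Third step: the bounds.* Let $x'\in\mathcal C_3$, and let $k_0\in\{0,1\}$ be the least $k$ with $\pi_k>0$. For $k>k_0$ we have $k^2\pi_k\leqslant\rho^2\pi_{k-1}$. Hence
$$\operatorname{Var}k\leqslant\mathbb E(k-k_0)^2\leqslant\rho^2.$$
This gives $A_1\leqslant2+2\rho$, and clearly $A_2\leqslant y$. Both bounds also hold for $x'\in\partial\mathcal C_3$.

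If $\phi$ is $2$-Lipschitz on $\mathbb N$, then
$$\Big|\frac{d\,\mathbb E\phi(k)}{d(\rho^2)}\Big|=\frac{|\operatorname{Cov}(\phi(k),k)|}{\rho^2}\leqslant\frac{2\operatorname{Var}k}{\rho^2}\leqslant2.$$
Since $\rho^2$ and $y$ are polynomials in $\mathbf x$ of degrees $4$ and $2$, the stated bounds on $\psi$ and $\nabla\psi$ follow.

*Fourth step: identity (7).* Let $Z=\sum_k\pi_k$. Let $Z_0$ and $Z_1$ be the even and odd parts of $\sum_n\rho^n/(n!\,\Gamma(n+\nu+1))$. Then
$$A_1+\nu+1=Z_0/Z,\qquad16y'A_2=\rho Z_1/Z.$$
So the left side of (7) equals $\rho^2(Z_0+Z_1)(Z_0-Z_1)/Z^2$. The series of the Bessel functions give
$$Z_0+Z_1=\rho^{-\nu/2}I_\nu(s),\qquad Z_0-Z_1=\rho^{-\nu/2}J_\nu(s),$$
$$Z=\tfrac12\,\rho^{-(\nu+1)/2}\big(I_{\nu+1}(s)+J_{\nu+1}(s)\big).$$
This proves (7). The third step shows that $\delta$ is bounded for bounded $s$, and (6) covers large $s$. ∎

**Proof of Lemma 12.** In one factor block, let $\sigma_i=\lambda\,\partial_iS/S$. Since $S$ is affine,
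$$\partial_i^2S^{-\lambda}=(1+1/\lambda)\,\sigma_i^2\,S^{-\lambda}.$$
So the square of a coordinate corresponds to $(1+1/\lambda)\sigma_i^2$. A term without a square corresponds to $1$ or to one function $\sigma$ of the product block. A term with a square corresponds to a positive rational multiple of a product of two such functions. ∎

**Proof of Proposition 13.** Representability and (ii) are immediate from (8). We prove (i). Constants $C$ depend only on $\lambda,k,e$. Write $F=F_0+K'\Sigma$, where $\Sigma$ is the sum in (8). We have
$$1\leqslant\langle\mathbf x\rangle\leqslant N(\mathbf x)\leqslant C\langle\mathbf x\rangle^2,\qquad|F_0|\leqslant\|f\|\prod_{l\leqslant e}N(\mathbf x^l).$$
Put $R=\max_i\langle\mathbf x^i\rangle$. We distinguish three cases.

*First case: $\min_j\langle\mathbf x^j\rangle\leqslant R/2$.* Let $i$ attain the maximum and $j$ the minimum. Then
$$N(\mathbf x^i)\leqslant CR^2\leqslant C\|\mathbf x^i-\mathbf x^j\|^2.$$
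There are two indices $l,l'>e$ different from $i$ and $j$, and for them
$$N(\mathbf x^j)\leqslant C\langle\mathbf x^j\rangle^2\leqslant CN(\mathbf x^l)N(\mathbf x^{l'}).$$
Hence $|F_0|\leqslant C\|f\|\Sigma$.

*Second case: all $\langle\mathbf x^j\rangle>R/2$, and some $w(\mathbf x^i)\geqslant1$.* Then $\Sigma\geqslant(R/2)^{h-2}$ and $|F_0|\leqslant C\|f\|R^{2e}$. Again $|F_0|\leqslant C\|f\|\Sigma$.

*Third case: all $\langle\mathbf x^j\rangle>R/2$, and all $w(\mathbf x^j)<1$.* The identity
$$2q_3^*(\mathbf 1+v)=1+\tfrac12(1+v_1+v_2+v_3)^2-\|v\|^2$$
shows that the open unit ball centred at $\mathbf 1$ lies in $\mathcal C_3$. So all the $\mathbf x^j$ lie in the convex set $(\mathcal C_{2\lambda+1}\times\mathcal C_3)^k$.

Put $\Delta=\max_{i,j}\|\mathbf x^i-\mathbf x^j\|$ and $\xi^l=\psi(\mathbf x^l)$. Let $\bar\xi$ be the mean of $\xi^1,\dots,\xi^e$. Proposition 10 gives $\|\xi^l\|\leqslant CR^2$ and $\|\xi^l-\bar\xi\|\leqslant CR^5\Delta$.

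Because $\widetilde f$ is symmetric, the polynomial
$$\widetilde f(\xi^1,\dots,\xi^e)-\frac1e\sum_{l\leqslant e}f(\xi^l)$$
vanishes together with its gradient at $(\bar\xi,\dots,\bar\xi)$. By Taylor's formula, its absolute value is at most
$$C\|f\|\,R^{2(e-2)}\,R^{10}\Delta^2=C\|f\|\,R^{h-2}\Delta^2\leqslant C\|f\|\Sigma.$$
Since each $f(\xi^l)\geqslant0$, we get $F_0\geqslant-C\|f\|\Sigma$.

In all three cases $F\geqslant0$ once $K_1\geqslant C$. ∎

**Proof of Proposition 14.** Rename the variables $v_j$ as $\kappa_1,\dots,\kappa_m,\varpi,\xi_1,\xi_2,\xi_3$. By (6) and the boundedness of $\delta$, there is a rational $c_1>0$ with
$$c_1|\delta(s)|\leqslant\tfrac14\,e^{-3s/4}\qquad\text{for all }s>0.$$
Let $g=\max(1,\deg D)$, and let $c_2\geqslant4$ be an integer to be chosen. Put $U=1+a+\sum_i\kappa_i$ and $L=c_2U^g+\xi_1$, and set
$$L_0=L,\qquad L_i=L+\kappa_i\varpi\ \ (i\in[m]),\qquad L_{m+1}=L+\varpi,\qquad L_{m+2}=4L+\xi_2.$$
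Define
$$\begin{aligned}\Pi={}&\Big(D(a,\kappa)^2+(\varpi-3)^2+\xi_3-\tfrac14\Big)^2+\sum_{i=0}^{m+2}(s_i^4-L_i^4)^2\\&+\sum_{i=0}^{m+1}\delta(s_i)^2-c_1^2\,\delta(s_{m+2})^2.\end{aligned}$$
The variable $s_{m+3}$ is not used.

*Suppose that $D(a,k)=0$ for some $k\in\mathbb N^m$.* By (6), for all large integers $l$ the function $\delta$ has a zero $j_l=\varphi+\pi/2+l\pi+o(1)$. Take
$$\varpi=j_{l+1}-j_l,\qquad\kappa_i=(j_{l+k_i}-j_l)/\varpi.$$
As $l\to\infty$, we have $\varpi\to\pi$ and $\kappa\to k$. For large $l$ we can therefore choose $\xi_1>0$ so that $L=j_l$, and $\xi_3>0$ so that the first square vanishes. Choose $\xi_2>0$ with $\delta(L_{m+2})\neq0$, and put $s_i=L_i$. Then $\Pi=-c_1^2\delta(L_{m+2})^2<0$. If some $\kappa_i$ are zero, we increase them slightly and use continuity.

*Suppose that $\Pi<0$ at some point.* Below, constants $C$ depend only on $\lambda$ and $D$. Every quantity whose square is added in $\Pi$ has absolute value less than $\varepsilon:=c_1|\delta(s_{m+2})|\leqslant\frac14$. In particular,
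$$D(a,\kappa)^2+(\varpi-3)^2<\tfrac12,\qquad|s_i-L_i|\leqslant L_i^{-3}\leqslant1/L.\tag{11}$$
So $2<\varpi<4$, and $L\leqslant L_i\leqslant2L$ for $i\leqslant m+1$. Also $s_{m+2}\geqslant4L-1$, which gives $\varepsilon\leqslant e^{-3L}$.

For $i\leqslant m+1$ we thus have $|\delta(s_i)|\leqslant e^{-3L}$ and $L-1\leqslant s_i\leqslant2L+1$. By (6), $|\cos(s_i-\varphi)|\leqslant C/L$. Hence each $L_i-L_0$, $i\leqslant m+1$, lies within $C/L$ of $\pi\mathbb N$.

For large $c_2$, the case $i=m+1$ gives $|\varpi-\pi|\leqslant C/L$. For $i\in[m]$ we then obtain $k_i\in\mathbb N$ with
$$|\kappa_i-k_i|\leqslant CU/L\leqslant1.$$
Consequently,
$$|D(a,k)-D(a,\kappa)|\leqslant CU^{g-1}\cdot U/L\leqslant C/c_2<\tfrac14$$
for a large $c_2$ independent of $a$. By (11), the integer $D(a,k)$ has absolute value less than $2^{-1/2}+\frac14<1$, so it is zero. ∎

**Proof of Theorem 15.** We follow Algorithm 16. The numbers of variables and the constants $K_0,K_1$ do not depend on $a$. The coefficients of $Q$ lie in $\mathbb Q[a]$, so those of $P_a$ lie in $\mathbb Q(a)$. Let $\mu$ be the measure of the product block. By Lemma 9, Theorem 8 and Lemma 12,
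$$\gamma_{(P_a,\lambda)}\text{ exists}\iff F\geqslant0\quad\mu\text{-almost everywhere}.$$

If $a\notin E$, Propositions 14 and 13(i) give $F\geqslant0$.

If $a\in E$, choose $v_j,s_j>0$ with $\Pi<0$. These values are attained at a point with $w=0$. Indeed, take $x'_{(j)}=\mathbf 1$, so that $y'=\frac34$. For $d=2\lambda+1$ we have
$$q_d^*\big(v_j\mathbf 1+u\,(0,1,\dots,1)\big)=q_d^*(v_j\mathbf 1)+u\,v_j.$$
On the half-line of $u$ where this is positive, the point stays in $\mathcal C_d$ and has first coordinate $v_j$, while $y$ takes every positive value.

By Proposition 13(ii), $F$ is negative at an interior point of $\mathcal X^h$. Near this point $F$ is continuous and $\mu$ has a positive density. So $\gamma_{(P_a,\lambda)}$ does not exist. ∎

**Proof of Lemma 17.** If $\theta\in O_{2c}$, then $\theta^{(\epsilon)}\in O_c$. Let $V$ be a Poisson variable with mean $x_i/\epsilon$. The gamma distribution with scale $\epsilon$ and random shape $\lambda+V$ has Lt
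$$(1+\epsilon\theta_i)^{-\lambda}\exp\big(-x_i\theta_i/(1+\epsilon\theta_i)\big).$$
So $T_\epsilon$ acts on measures by a Markov kernel. This proves the first two assertions.

If $R$ is $I$-homogeneous, then for $g\geqslant1$ and large $\theta$,
$$T_{\epsilon/g}R(\theta)=g^{-n_0}\,(T_\epsilon R)\big((g^{n_i}\theta_i)_i\big).$$
Hence $T_\epsilon R\in\mathcal L$ implies $T_{\epsilon/g}R\in\mathcal L$. By the first assertion and uniqueness, $T_{\epsilon/g}R$ is then the Lt of a positive measure on all of $O_{2c}$, so it is completely monotone there.

As $g\to\infty$, it converges to $R$ on $O_{2c}$ with all its derivatives. So $R$ is completely monotone on $O_{2c}$. By the Bernstein–Hausdorff–Widder–Choquet theorem [13, Theorem 2.2], a completely monotone function on an open orthant is the Lt of a positive measure. Thus $R\in\mathcal L$. ∎

**Proof of Theorem 18.** Here $q=\theta_1\theta_2$ and $2\lambda+2=3$. We start from the function $F$ of Algorithm 16.

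*First step: making $F$ homogeneous.* For $g>0$, let $g\cdot$ denote the map $(x,x')\mapsto(x/g,gx')$, applied in every Bessel block. It preserves $\mathcal X^h$ and each $yy'$. The weights $x_i,x_i',A_1,A_2$ are homogeneous of degrees $-1,1,0,-2$. So, for some $J\geqslant1$ independent of $a$,
$$F=\sum_{|j|\leqslant J}(F_j^+-F_j^-).$$
Here $F_j^\pm$ are combinations of terms of degree $j$, their coefficients are polynomials in $a$ that are non-negative on $\mathbb N$, and $F_j^-$ contains no square. To arrange this, add to both parts the same large polynomial multiple of each term without a square.

Adjoin $4J$ elementary blocks, with coordinates $\omega_1,\dots,\omega_{4J}$. Let $e_i$ be the mean of the products $\omega^T$ with $|T|=i$. The function
$$F^\sharp=\sum_{|j|\leqslant J}\big(e_{2J}\,e_{J+j}\,F_j^+-e_{3J+j}\,F_j^-\big)$$
is representable. With $g=e_{2J}^{1/(2J)}$, Maclaurin's inequalities give $e_i\geqslant g^i$ for $i\leqslant2J$ and $e_i\leqslant g^i$ for $i\geqslant2J$. Hence
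$$F^\sharp(\mathbf x,\omega)\geqslant g^{3J}F(g\cdot\mathbf x),\qquad\mathbf x\in\mathcal X^h,$$
with equality when all the $\omega_i$ are equal. So $F^\sharp\geqslant0$ if $a\notin E$, and $F^\sharp$ is negative at an interior point if $a\in E$.

Let $R=G(\sigma)S^{-\lambda}$ be the Lt given by Lemma 12 for $F^\sharp$. Then $R\in\mathcal L$ if and only if $a\notin E$. Give each $\omega_i$ degree $-1$, so that every term of $F^\sharp$ has degree $-3J$. Under $(\theta,\theta',\zeta)\mapsto(g\theta,\theta'/g,g\zeta)$, each $\sigma$ has the same degree as its weight, and $S$ is homogeneous. Thus $R$ is $I$-homogeneous, where $I$ is the set of all the variables $\theta'$.

*Second step: smoothing the Bessel blocks.* With $\epsilon=\frac12$, put
$$\widehat S=S(\theta^{(\epsilon)})\prod_{i\in I}(1+\epsilon\theta_i),\qquad\widehat\sigma=\sigma(\theta^{(\epsilon)}),$$
where $\theta$ now stands for all the variables. The polynomials $\widehat S$ and $\widehat S\widehat\sigma_i$ are affine, and $\widehat\sigma^\alpha\widehat S^{-\lambda}=T_\epsilon(\sigma^\alpha S^{-\lambda})$. By Lemma 17, $(\widehat S;\widehat\sigma)$ is a block with $c=2$. By the same lemma, $G(\widehat\sigma)\widehat S^{-\lambda}=T_\epsilon R$ belongs to $\mathcal L$ if and only if $a\notin E$.

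*Third step: smoothing the variables $\eta_l$.* Apply Theorem 8 to this block. The polynomial $Q$ is invariant under $(u_l,\eta_l)\mapsto(g^2u_l,\eta_l/g)$. Apply Lemma 17 to $Q^{-\lambda}$, with $c=3$, $\epsilon=\frac16$ and $I$ the set of the variables $\eta$. Then $T_\epsilon(Q^{-\lambda})=\widehat Q^{-\lambda}$ for an affine polynomial $\widehat Q$ that is positive on $O_6$. Moreover $\widehat Q^{-\lambda}\in\mathcal L$ if and only if $a\notin E$.

Put $\widehat q_\epsilon(\eta)=q_3(\eta)+3\epsilon\,\eta_1\eta_2\eta_3$. The coefficient of $u_1\cdots u_r$ in $\widehat Q$ is $K^r\widehat S\prod_l\widehat q_{1/6}(\eta_l)$. The polynomial $\widehat S$ is the product of the variables $\zeta$ and of one factor
$$\theta_1\theta_2\,\widehat q_{1/2}(\theta')-\prod_{i=1}^3(1+\theta_i'/2)$$
for each Bessel block. So the product of all the variables has a positive coefficient in $\widehat Q$. Lemma 9 applied to $\widehat Q$ completes the proof. ∎

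**Proof of Corollary 19.** Take $E$ recursively enumerable and not recursive. Theorems 15 and 18 give (i) in one dimension. Multiplying $P_a$ by factors $1+\theta_i$ in new variables tensors its signed measure with gamma distributions. This does not affect positivity, so (i) holds in all larger dimensions.

Suppose that the set in (ii) were definable in an o-minimal structure. Its preimage under the rational map $a\mapsto P_a$ would be a finite union of points and intervals of $\mathbb R$. Then $E$ would be finite or cofinite, a contradiction. ∎

**Proof of Theorem 20.** Take $D$ from Theorem 3. By Skolem's device of introducing new unknowns, $D=0$ is solvable if and only if a certain finite system is solvable in $\mathbb N^n$. Each equation of this system has one of the forms
$$k_i=1,\qquad k_i=a,\qquad k_i=k_j,\qquad k_i=k_j+k_l,\qquad k_i=k_jk_l,$$
with distinct indices. Let $F(k)+1$ be twice the sum of the squared differences of the two sides. Then $F\geqslant0$ on $\mathbb N^n$ if and only if $a\notin E$. The polynomial $F$ has degree at most two in each $k_i$, and its monomials containing some $k_i^2$ have positive coefficients.

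Put $S=\prod_i(1-\zeta_i)$, and $\sigma_T=\prod_{i\in T}\zeta_i/(1-\zeta_i)$ for $T\neq\varnothing$. The coefficient of $\zeta^k$ in $S^{-\lambda}$ is $\prod_i(\lambda)_{k_i}/k_i!$. Multiplying it by $k_i$ multiplies the series by $\lambda\sigma_{\{i\}}$. Multiplying it by $k_i^2$ multiplies the series by $\lambda\sigma_{\{i\}}+\lambda(\lambda+1)\sigma_{\{i\}}^2$. So there is an admissible $G$, with coefficients in $\mathbb Q[a]$, such that
$$G(\sigma)\,S^{-\lambda}=\sum_{k\in\mathbb N^n}F(k)\prod_i\frac{(\lambda)_{k_i}}{k_i!}\,\zeta_i^{k_i}.$$

Form $B$ by (3), with $M$ a polynomial in $a$, and put $Q_a(\zeta,t)=S\,[1-B(\sigma;t)]$. This polynomial is affine, $Q_a(0)=1$, and
$$Q_a^{-\lambda}=\sum_\beta c_\beta(\sigma)\,S^{-\lambda}\,t^\beta.$$
By Proposition 6, the terms with $\beta\neq\mathbf 1$ have non-negative Taylor coefficients. The coefficient of $\zeta^kt^{[r]}$ has the sign of $F(k)$. ∎
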